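# A Conditionally Tight Time–Accuracy Trade-off for Budget-Constrained Total Variation on Grids of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integer programs on $d$-dimensional grids with convex data terms, a convex $\Lambda$-Lipschitz regularizer, a bounded label range and one convex separable budget. Suppose that the budget moves in unit steps, as a volume bound or an $\ell_1$ trust region does. Then splitting one Graver move solves the problem on $[N]^d$ up to an error $O(\Lambda N^{d-1})$ in almost-linear time. For $d\ge3$ we prove that this is a threshold. Under the Satisfiability Hypothesis, any polynomially smaller error requires time $2^{N^{d-1-o(1)}}$, essentially the cost of an exact solution. Under the same assumptions we determine the optimal exponent for every combination of error and total variation of the optimum. For arbitrary convex budgets, nonnegative data terms and regularizers comparable to the total variation, we give a $(1+\varepsilon)$-approximation in time $2^{O(\varepsilon^{1-d}\log(1/\varepsilon))}n^{1+o(1)}$, up to logarithmic factors in the data. Here too the exponent $d-1$ is optimal for $d\ge3$ under the hypothesis. The lower bounds come from a gap reduction of nearly linear size from 3-SAT to cardinality-constrained minimum cut.

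## 1 Introduction

This paper concerns the integer program

$$
\begin{aligned}
\min_{x}\quad & J(x):=\sum_{v\in\mathcal V}F_v(x_v)+\sum_{uv\in\mathcal E}G_{uv}(x_u-x_v)\\
\text{s.t.}\quad & H(x):=\sum_{v\in\mathcal V}H_v(x_v)\le\Delta,\qquad x\in X:=\prod_{v\in\mathcal V}X_v .
\end{aligned}\tag{1}
$$

Here $(\mathcal V,\mathcal E)$ is the grid graph on $[N_1]\times\dots\times[N_d]$ and each $X_v\subseteq\{0,\dots,Q\}$ is an interval. The functions $F_v,G_{uv},H_v$ are convex, and each $G_{uv}$ is $\Lambda$-Lipschitz on $\{-Q,\dots,Q\}$. The budget is *unit-step* if each $H_v$ is integer-valued and changes by at most one between consecutive integers. We write $\mathrm{TV}(y)=\sum_{uv\in\mathcal E}|y_u-y_v|$.

Yang, Leyffer and Bakenhus [1] showed that, without the budget, the Graver moves of (1) are the vectors $\pm\chi_S$ with $S$ connected. They built a randomized heuristic for (1) from these moves and asked how close it comes to the optimum. We answer the corresponding question for all algorithms: how much time does a prescribed accuracy cost?

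Our lower bounds use the **Satisfiability Hypothesis (SH)** of Stearns and Hunt [2]: there is no $\delta>0$ such that 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$. The Exponential Time Hypothesis, refutations of which have recently been claimed (see the discussion in [3]), is not needed. A $2^{o(m)}$ algorithm would not by itself contradict SH.

**Theorem 1.** *Fix $d\ge3$, $0<\beta\le d$ and $\gamma\ge0$, and put*

$$
\theta=\begin{cases}0&\text{if }\gamma\ge\min\{\beta,\,d-1\},\\ (d-1)\min\{\beta-\gamma,\ \beta/d\}&\text{otherwise.}\end{cases}
$$

*Consider instances of (1) on $[N]^d$ that have a unit-step budget and an optimal solution $y$ with $\mathrm{TV}(y)\le N^\beta$. The task is to find a feasible $x$ with $J(x)\le J(y)+O(\Lambda N^\gamma)$.*

1. *The task can be solved in time $2^{O(N^\theta\log N)}$ times a polynomial, and in polynomial time if $\theta=0$.*
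2. *If SH holds and $0\le\theta'<\theta$, it cannot be solved in time $2^{O(N^{\theta'})}$ times a polynomial. This is true even for the image reconstruction problem below with $Q=1$.*

Take $\beta=d$. The exponent $\theta$ is $0$ at $\gamma=d-1$ and equals $d-1$ for every $\gamma<d-1$. For binary $N\times N\times N$ images, an error of order $N^2$ therefore costs almost-linear time (Corollary 4). Under SH, an error of $N^{1.99}$ costs time $2^{N^{2-o(1)}}$. Up to the $o(1)$, that is the time in which layer-by-layer dynamic programming finds the exact optimum.

**Related Work.** Without the budget, (1) reduces to $O(Q)$ minimum cuts [4]. With the budget, dynamic programming handles paths [5], and parametric minimum cuts solve the problem for certain values of $\Delta$ [6]. Manns and Severitt [7] treat two-dimensional grids. Their approximation guarantee applies when a Lagrangian solution happens to use a fixed fraction of the budget. Their hardness result assumes that bisection is hard on grids with holes. The recent study [8] solves these problems by branch-and-bound and lists their complexity as open.

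Our algorithm patches two Lagrangian optima, as Berger et al. [9] do for matchings. It also uses shifted dissections with portals, after Arora [10], and list trimming, after Ibarra and Kim [11]. The exponent $d-1$ is known to be tight for Euclidean TSP under Gap-ETH [12].

Gap hardness for cuts with a size constraint was obtained by Feige [13] from an average-case assumption and by Khot [14] through a subexponential reduction. Constant-factor NP-hardness of uniform sparsest cut was recently announced [15]. Theorem 1 needs a worst-case reduction in which both the size and the gap are nearly linear, and we know of no earlier one. Ours combines Reed–Muller self-correction along small-bias directions [16] with the standard cut gadget for concave functions of a cardinality [17]. The layout follows the cube wiring of de Berg et al. [18], and we cancel its perimeter by linear terms as in [7].

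**Two Model Problems.** Both examples in [1] have $G_{uv}(a)=\alpha|a|$ and a unit-step budget. The *image reconstruction problem* has $F_v(x_v)=(x_v-\hat x_v)^2$ and $H(x)=\sum_vx_v$. The *trust-region subproblem* has linear $F_v$ and $H(x)=\|x-\hat x\|_1$ for an integer point $\hat x$. When $Q=1$, the first is, up to a constant, a trust-region subproblem centered at $0$. Our lower bounds on additive error thus apply to both.

**Terminology and Notation.** The dimension $d\ge2$ is fixed, and constants may depend on it. We assume $N_1\ge\dots\ge N_d$, put $n=|\mathcal V|$, and assume that (1) is feasible. Functions are given as integer tables, after scaling a rational objective. The parameters $\Lambda$ and $\Delta$ are integers, and $M$ bounds $n,Q,\Lambda,|\Delta|$ and the absolute values of all entries.

*Polynomial* time means $(nQ\log M)^{O(1)}$, and *almost-linear* time means $n^{1+o(1)}(Q\log M)^{O(1)}$. All algorithms are deterministic.

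We write $\mathrm{TV}(y;A)$ for the variation over the edges inside $A$. If $A$ is a box with sides at most $L$, then

$$
\sum_{u,u'\in A}|y_u-y_{u'}|\le L\,|A|\,\mathrm{TV}(y;A).\tag{2}
$$

To see this, join $u$ to $u'$ by correcting the coordinates in order. Each edge lies on at most $L|A|$ of these paths.

**Outline of Contributions.** Section 2 obtains the error $O(\Lambda N^{d-1})$ from one Graver move. Section 3 confines that move to a small cell and gives the approximation scheme. Section 4 proves the lower bounds and completes the proof of Theorem 1.

## 2 Splitting a Graver Move

The two lemmas of this section apply to instances of (1) on any subgraph of the grid. Let $\rho(\Delta)$ be the minimum of $\mathbb E J$ over probability distributions on $X$ with $\mathbb E H\le\Delta$. It is a lower bound on the optimal value.

### 2.1 The Lagrangian Relaxation

**Lemma 2.** *In almost-linear time one can compute $\rho(\Delta)$ together with one of the following:*

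- *a feasible point of value $\rho(\Delta)$;*
- *a multiplier $\mu\ge0$ and two minimizers $x$ and $x'=x\pm\chi_S$ of $\Phi=J+\mu H$, where $S$ is connected, $H(x')\le\Delta<H(x)$, and $\rho(\Delta)=\min\Phi-\mu\Delta$.*

*Proof.* For fixed $\mu\ge 0$, a minimizer of $J+\mu H$ is found by $O(Q)$ minimum cuts on graphs with $O(n)$ edges [4]. Each cut takes almost-linear time [19]. If the minimizer found for $\mu=0$ is feasible, we are done.

Otherwise let $M'=M^{O(1)}$ bound $|J|$ and $|H|$. Every minimizer for $\mu=2M'+1$ minimizes $H$ and is feasible. The breakpoints of $\mu\mapsto\min(J+\mu H)$ are fractions with denominators at most $2M'$. Bisect, keeping an infeasible minimizer $x$ at the left end and a feasible minimizer $x'$ at the right end, until the interval is shorter than $(2M')^{-2}$. The interval then contains exactly one breakpoint $\mu$, and both points minimize $\Phi=J+\mu H$. Weak duality gives $\rho(\Delta)\ge\min\Phi-\mu\Delta$, and a mixture of $x$ and $x'$ attains this bound.

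Now use the Graver decomposition of [1]. Write $x'-x$ as the sum of $\chi_S$ over the components $S$ of the sets $\{x'-x\ge k\}$, and of $-\chi_S$ over the components of the sets $\{x'-x\le-k\}$, for $k\ge1$. Each summand agrees in sign with $x'-x$ on every vertex and on every edge difference. For any partial sum $g$, convexity therefore gives

$$\Phi(x+g)+\Phi(x'-g)\le\Phi(x)+\Phi(x').$$

Hence every $x+g$ minimizes $\Phi$. Replace $x,x'$ by two consecutive such points at which $H$ drops to at most $\Delta$. ∎

### 2.2 Rounding

**Lemma 3.** *Suppose that each connected component is ordered so that at most $w$ edges leave any prefix. In almost-linear time one can find a feasible point of value at most*

- *$\rho(\Delta)+2\Lambda w$, if the budget is unit-step;*
- *$\rho(\Delta)+2\Lambda w+\tau$ in general, where $\tau$ bounds the change in $J$ when one coordinate changes by one.*

*Proof.* Only the second outcome of Lemma 2 needs attention. For $T\subseteq S$ put $x^T=x\pm\chi_T$, with the same sign as in $x'$. Let $T$ be a prefix of $S$. In the expression

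$$\Phi(x^T)+\Phi(x^{S\setminus T})-\Phi(x)-\Phi(x'),$$

all terms cancel except those of the edges between $T$ and $S\setminus T$. Each such edge contributes a second difference of $G_{uv}$, which is at most $2\Lambda$. Since $\Phi(x^{S\setminus T})\ge\min\Phi$, we get $\Phi(x^T)\le\min\Phi+2\Lambda w$. Consequently,

$$H(x^T)\ge\Delta\quad\Longrightarrow\quad J(x^T)\le\rho(\Delta)+2\Lambda w .$$

Return $x^T$ for the shortest prefix $T$ that makes it feasible. For a unit-step budget, $H(x^T)=\Delta$. In general, apply the implication to the preceding prefix. ∎

Order a box with sides $n_1,\dots,n_d$ lexicographically. Adjacent vertices are then at most $n_2\cdots n_d$ positions apart, so we may take

$$w=d\,n_2\cdots n_d.\tag{3}$$

**Corollary 4.** *On $[N]^d$ with a unit-step budget, a feasible point within $2d\Lambda N^{d-1}$ of the optimal value can be found in almost-linear time.*

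## 3 An Approximation Scheme

**Theorem 5.** *For each $d\ge2$ there is a constant $C$ such that the following hold for every integer $s\ge2$.*

*(a) Suppose that the budget is unit-step. In time $2^{O(s^{d-1}\log s)}$ times a polynomial, one can find a feasible $x$ such that every feasible $y$ satisfies*
$$J(x)\le J(y)+C\Lambda\,\mathrm{TV}(y)/s .$$
*Moreover, $J(x)\le J(y)$ whenever $\mathrm{TV}(y)\le s^d$.*

*(b) Suppose that all $F_v$ and $G_{uv}$ are nonnegative, and allow any convex budget. In time $2^{O(s^{d-1}\log s)}$ times an almost-linear factor, one can find a feasible $x$ such that every feasible $y$ satisfies*
$$J(x)\le(1+4/s)J(y)+C\Lambda\,\mathrm{TV}(y)/s .$$

Part (a) allows data terms of either sign. For a trust-region subproblem, the substitution $x\mapsto x-\hat x+Q\mathbf 1$ preserves the form of (1). The error can then be measured by the variation $\mathrm{TV}(y-\hat x)$ of the step.

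**Corollary 6.** *Suppose that $F_v\ge0$ and $G_{uv}(a)\ge\alpha|a|$ with $\alpha>0$, and let $\kappa=\max\{1,\Lambda/\alpha\}$. For $0<\varepsilon\le1/2$, a feasible $(1+\varepsilon)$-approximation can be found in time*
$$2^{O((\kappa/\varepsilon)^{d-1}\log(\kappa/\varepsilon))}\,n^{1+o(1)}(Q\log M)^{O(1)}.$$

*Proof.* Use Theorem 5(b) with $s=\lceil(4+C\kappa)/\varepsilon\rceil$, and note that $\mathrm{TV}(y)\le J(y)/\alpha$. ∎

### 3.1 Walls and Portals

A Graver move is connected. If the grid is cut into cells, Lemma 3 pays only for the cross-section of one cell. We show that the cutting needs little information about an optimal solution.

Put
$$p=6ds^d,\qquad \sigma=8dp,\qquad K=\sigma/s=O(s^{d-1}).$$
Let $\ell$ be a power of two, and put $a(\ell)=\prod_{i\ge2}\min\{\ell,N_i\}$. Divide $[N_i]$ into $m_i=\max\{1,\lfloor N_i/\ell\rfloor\}$ intervals, all but the last of length $\ell$. Products of these intervals are *tiles*. They form a coarse grid, and their sides are less than $2\ell$.

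Fix a shift $r\in\{0,\dots,\sigma-1\}$. A *wall* is a pair $(i,t)$ with $1\le t<m_i$ and $t\equiv r\pmod s$. It is *outer* if $t\equiv r\pmod\sigma$, and *inner* otherwise. Its *slab* consists of the tiles whose $i$th index is $t$ or $t+1$. Its *edges* are the grid edges between these two layers. Deleting the edges of all walls leaves boxes called *cells*. Deleting only the edges of outer walls leaves boxes called *blocks*.

A *portal assignment* $z$ gives each wall edge $uv$ two values $c,c'\in\{0,\dots,Q\}$. Define $J_z$ by replacing the term of that edge with

$$G_{uv}(c-c')+\Lambda|x_u-c|+\Lambda|x_v-c'|.$$

Then $J_z$ is an objective of the form (1) on a graph whose components are the cells. The Lipschitz condition gives

$$0\le J_z(x)-J(x)\le2\Lambda\sum_{\text{wall edges }uv}\big(|x_u-c|+|x_v-c'|\big).\tag{4}$$

**Lemma 7.** *Let $y\in X$, and suppose that $\mathrm{TV}(y)\le s^da(\ell)$ or $\ell\ge N_1$. Let $z_A$ be an integer median of $y$ on the tile $A$, and give each wall edge the medians of its two tiles. For some shift $r$:*

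1. *$J_z(y)\le J(y)+48d\Lambda\,\mathrm{TV}(y)/s$, and $J_z(y)=J(y)$ if $\ell=1$;*
2. *the medians are constant on each outer slab;*
3. *at most $K$ pairs of adjacent tiles lie in a common slab and have different medians;*
4. *any two medians differ by at most $p$.*

*Proof.* If $\ell\ge N_1$, there is only one tile, so assume $\ell<N_1$. A median minimizes the sum of absolute deviations, so (2) gives
$$\sum_{u\in A}|y_u-z_A|\le2\ell\,\mathrm{TV}(y;A).$$

Suppose that $A$ has a neighboring tile in direction $i$. Its lines in that direction then have at least $\ell$ vertices. At the end of a line, $|y_u-z_A|$ is at most its average over the line plus the variation of $y$ along the line. Summing over the face toward the neighbor gives

$$\sum_{u\in\text{face}}|y_u-z_A|\le3\,\mathrm{TV}(y;A).\tag{5}$$

Adjacent tiles $A,A'$ are joined by at least $a(\ell)$ edges. Hence
$$a(\ell)|z_A-z_{A'}|\le3\,\mathrm{TV}(y;A)+3\,\mathrm{TV}(y;A')+\sum_{uv\text{ between }A,A'}|y_u-y_v|.$$
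Summing over adjacent pairs yields $\sum|z_A-z_{A'}|\le6d\,\mathrm{TV}(y)/a(\ell)\le p$. This proves statement 4, and shows that at most $p$ adjacent pairs have different medians.

Choose $r$ uniformly at random. A given pair lies in a common slab with probability at most $2d/s$, and in a common outer slab with probability at most $2d/\sigma$. The expected numbers of such pairs with different medians are thus at most $K/4$ and $1/4$.

A given pair is separated by a wall with probability $1/s$. By (4) and (5), the expectation of $J_z(y)-J(y)$ is at most $12d\Lambda\,\mathrm{TV}(y)/s$. By Markov's inequality, the inequality in statement 1, statement 2 and statement 3 each fail with probability at most $1/4$. Finally, if $\ell=1$, the tiles are single vertices and the right side of (4) vanishes at $y$. ∎

### 3.2 Searching for the Portals

Fix $\ell$ and $r$. Split the grid recursively along a median outer wall until only blocks remain. This gives a binary tree of depth $O(\log n)$ whose nodes are boxes.

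A *pattern* of a block assigns values in $\{0,\dots,Q\}$ to those of its tiles that lie in inner slabs, subject to statements 3 and 4 of Lemma 7 for these slabs. A portal assignment is *admissible* if:

- at each node of the tree, all edges between the two children receive one common pair $(c,c)$;
- in each block, the inner wall edges receive the values of a pattern.

The assignment in Lemma 7 is admissible.

A block has at most $\sigma^d$ tiles and meets at most $dK$ inner slabs, each in a connected set. To specify a pattern, choose its least value and its at most $K$ exceptional pairs. Deleting those pairs leaves at most $(d+1)K$ connected pieces, and each piece takes one of $p+1$ values. The number of patterns is therefore at most

$$(Q+1)(d\sigma^d+1)^K(p+1)^{(d+1)K}=(Q+1)\,2^{O(s^{d-1}\log s)}.\tag{6}$$

Charge the constant $G_{uv}(c-c')$ of a wall edge to $u$. Each node $R$ then has its own cost $J_{z,R}$ and budget use $H_R$. These involve the rest of the assignment only through the at most $2d$ constants on the faces of $R$, which we call its *boundary values*.

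Given boundary values, call an integer pair $(j,h)$ *attainable* if some admissible assignment in $R$ and some distribution satisfy $\mathbb EJ_{z,R}\le j$ and $\mathbb EH_R\le h$. When $\ell=1$, we require the distribution to be a point mass.

For every node and every choice of boundary values we compute a list of attainable pairs, with pointers for tracing back. Lists are *trimmed* as follows.

- In case (a), keep the least $j$ for each $h$. At most $nQ+1$ values of $h$ occur.
- In case (b), group the values of $j$ into $\{0\}$ and the intervals $[(1+\eta)^k,(1+\eta)^{k+1})$. Keep a pair of least $h$ in each group. This leaves $O(\eta^{-1}\log M)$ pairs.

*Blocks with $\ell\ge2$.* For each pattern, Lemma 2 evaluates the function $\rho$ of the block. In case (a), record $(\lceil\rho(h)\rceil,h)$ for each integer $h$ in the range of $H_R$. In case (b), let $j$ run through $0$ and the numbers $\lfloor(1+\eta)^k\rfloor$. For each, find by binary search the least integer $h$ with $\rho(h)\le j$, if there is one. Merge these lists over all patterns and trim.

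*Blocks with $\ell=1$.* The block has at most $\sigma^d$ vertices. For each pattern and each window of $p+1$ consecutive labels, process the vertices cell by cell, in lexicographic order within a cell. Vertices adjacent in a cell are at most $s^{d-1}$ positions apart. It therefore suffices to keep one trimmed list for each of the $(p+1)^{s^{d-1}}$ labelings of the most recent vertices. Merge and trim the final lists.

*Internal nodes.* For each value $c$ on the splitting wall, form all sums of one pair from each child, and then trim. Such sums are attainable, by taking product distributions.

A pair passes through at most $\sigma^d+O(\log n)$ roundings. Choose $1/\eta$ to be $s$ times this bound, so that the accumulated factor is at most $1+2/s$. Induction over the tree gives the following property.

> **(∗)** Let $z$ be admissible and $y\in X$. If $\ell=1$, assume also that $\max y-\min y\le p$. Then the root list contains a pair $(j,h)$ with $h\le H(y)$. This pair satisfies $j\le J_z(y)$ in case (a), and $j\le(1+2/s)J_z(y)$ in case (b).

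### 3.3 Large Steps of the Data Terms

In case (b) with $\ell\ge2$, we must also control the term $\tau$ in Lemma 3. We do this by moving the steep parts of the $F_v$ to separate variables.

Given $U\ge0$, let $I_v=[l_v,u_v]\subseteq X_v$ be the largest interval that contains a minimizer of $F_v$ and on which $F_v$ is $(U/s)$-Lipschitz. Introduce an integer variable $g_v\in[\min X_v-l_v,\ \max X_v-u_v]$, and put

$$F_v^\circ(g_v)=\begin{cases}F_v(u_v+g_v)-F_v(u_v),&g_v\ge0,\\F_v(l_v+g_v)-F_v(l_v),&g_v\le0.\end{cases}$$

Define $H_v^\circ$ in the same way. The *split instance* has variables $\bar x\in\prod_v I_v$ and $g$. Its cost and budget use are

$$J_z(\bar x)+\sum_v\big(F^\circ_v(g_v)+2d\Lambda|g_v|\big)\qquad\text{and}\qquad H(\bar x)+\sum_vH^\circ_v(g_v).$$

The edge and portal terms change by at most $2d\Lambda$ when a coordinate changes by one. Together with convexity of $F_v$ and $H_v$, this shows that $\bar x+g\in X$ has no larger cost $J_z$ and no larger budget use than $(\bar x,g)$.

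Conversely, suppose that $J(y)\le U$. Let $\bar y$ be the projection of $y$ onto $\prod_v I_v$, and let $g=y-\bar y$. Each unit of $\|g\|_1$ contributes more than $U/s$ to $J(y)$, so $\|g\|_1\le s$. Thus $(\bar y,g)$ has budget use $H(y)$ and cost at most $J_z(y)+4d\Lambda s$.

Each $g_v$ has at most $Q+1$ explicit cost–budget pairs, all of nonnegative cost. We combine these along a second balanced tree and add the result to the root list for $\bar x$. This takes $O(\log n)$ more roundings, so (∗) holds for the split instance.

### 3.4 The Algorithm

**Algorithm 1.** Perform the following steps for every power of two $\ell<2N_1$ and every shift $r$. In case (b) with $\ell\ge2$, use the split instance, and repeat for $U=0$ and for every power of two up to $M^{O(1)}$.

1. Compute the root list. Among its pairs with $h\le\Delta$, if any, select one of least $j$.
2. Trace back the portal assignment $z$, and also $g$ if the instance is split.
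3. If $\ell=1$, trace back the point itself. Otherwise apply Lemma 3 to $J_z$. For a split instance, use the budget left by $g$ and add $g$ to the result.

Return the best point found.

*Proof of Theorem 5.* Every candidate is feasible. The running times follow from (6), the list sizes and Lemma 2, because the blocks partition the grid.

Fix a feasible $y$. Let $\ell$ be the least power of two satisfying the assumption of Lemma 7, and let $r,z$ be given by that lemma.

If $\ell=1$, then $J_z(y)=J(y)$, and statement 4 of Lemma 7 applies to the values of $y$. By (∗), the candidate has value at most $J(y)$ in case (a) and at most $(1+2/s)J(y)$ in case (b). This covers every $y$ with $\mathrm{TV}(y)\le s^d$.

If $\ell\ge2$, minimality gives $\mathrm{TV}(y)>s^da(\ell/2)\ge2^{1-d}s^da(\ell)$. The $i$th side of a cell is at most $2s\min\{\ell,N_i\}$. By (3), Lemma 3 applies with

$$w\le d(2s)^{d-1}a(\ell)\le d\,4^{d-1}\,\mathrm{TV}(y)/s.$$

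In case (a), the candidate has value at most $J_z(y)+2\Lambda w$, and Lemma 7 finishes the proof.

In case (b), take $J(y)\le U\le2J(y)$. On the intervals $I_v$ we have $\tau\le U/s+2d\Lambda$. The candidate therefore has value at most

$$(1+2/s)\big(J_z(y)+4d\Lambda s\big)+2\Lambda w+2J(y)/s+2d\Lambda .$$

Since $\mathrm{TV}(y)>s^d\ge s^2$, Lemma 7 bounds this by $(1+4/s)J(y)+C\Lambda\,\mathrm{TV}(y)/s$. ∎

## 4 Lower Bounds

We start from the following standard consequence of Dinur's PCP theorem with quasi-linear length [20] and the linear-size reductions of Papadimitriou and Yannakakis [21].

**Theorem 8** ([20, 21]). *There are constants $D_0$ and $c_0>0$ and a polynomial-time reduction with the following property. It maps a 3-CNF formula with $m$ clauses to a threshold and a loopless multigraph $\Gamma_0$ with $\nu\le m(\log m)^{O(1)}$ vertices and maximum degree at most $D_0$. The maximum cut $\operatorname{mc}(\Gamma_0)$ reaches the threshold if the formula is satisfiable. Otherwise it is at least $c_0\nu$ below the threshold.*

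To refute SH, it thus suffices to estimate $\operatorname{mc}(\Gamma_0)$ within $o(\nu)$ in time $2^{O(\nu^{1-\delta})}$.

Throughout this section $t\ge2$ is a fixed integer and $\nu$ is large. Constants may depend on $t$, but **the exponents in $q^{O(1)}$ do not**.

### 4.1 From Maximum Cut to a Minimum Cut with a Budget

A parity constraint is not a cut function, but it becomes one after a concave quadratic term is added. We arrange that the sum of all added terms depends, up to a small error, only on the number of ones. The budget will control that number.

For a multigraph $\Gamma$ with vertex weights $c_u$ and a binary vector $\xi$, write
$$E(\xi)=\sum_uc_u\xi_u+\sum_{uv\in\mathcal E(\Gamma)}|\xi_u-\xi_v|.$$

**Proposition 9.** *From $\Gamma_0$ one can compute in polynomial time:*

- *integers $q=\Theta(\nu^{1/t})$ and $T\ge\nu$;*
- *a multigraph $\Gamma$ with at most $\nu q^{O(1)}$ vertices and integer weights satisfying $\deg(u)+|c_u|\le q^{O(1)}$;*
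- *a set $\Omega$ of its vertices with $\nu\le|\Omega|=O(\nu)$.*

*These have the following property. Let $\operatorname{dens}\xi$ be the fraction of ones on $\Omega$, and put*
$$k=2(q-1),\qquad P(\lambda)=k\lambda+k(k-1)\lambda^2,\qquad c^*=\frac{2\operatorname{mc}(\Gamma_0)}{D_0|\Omega|}.$$
*Then*
$$\Big|\min_\xi\big\{E(\xi)/T+P(\operatorname{dens}\xi)\big\}+c^*\Big|\le4/q.\tag{7}$$

*Proof.* Let $h=\lceil\nu^{1/t}\rceil$, let $q$ be the least power of two with $q\ge th$, and let $\Omega=\mathbb F_q^t$. Identify the vertices of $\Gamma_0$ with points of $I^t$, where $I\subset\mathbb F_q$ has $h$ elements.

Let $Y$ be a multiset in $\Omega$ on which every nontrivial additive character has average at most $q^{-3}$ in absolute value. By [22], such a multiset of size $O((q^3t\log q)^2)$ can be constructed in polynomial time.

*Tests.* Form a list of ordered pairs of points. It contains both orientations of every edge of $\Gamma_0$, which we call *real* pairs, and $D_0-\deg_{\Gamma_0}(a)$ copies of $(a,a)$ for every $a\in\Omega$. Each entry of a random pair is uniform on $\Omega$.

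A *test* consists of a listed pair $(a,a')$ and directions $y,y'\in Y$. It queries the $k$ points $a+\lambda y$ and $a'+\lambda y'$ for $\lambda\in\mathbb F_q\setminus\{0\}$. There are $T=D_0|\Omega||Y|^2$ tests. Given $\xi\in\{0,1\}^\Omega$, let $Z$ be the number of queries answered by one, counted with multiplicity. The cost of the test is

$$\psi(Z)=-Z^2-\mathbf 1[\text{the pair is real and }Z\text{ is odd}].$$

*The quadratic term.* Choose a test uniformly at random, so that each query is uniform on $\Omega$. Put $\bar\xi=\xi-\operatorname{dens}\xi$, which has mean zero and $L^2$-norm at most one.

For $\lambda\neq0$ define $(A_\lambda f)(a)=\mathbb E_{y\in Y}f(a+\lambda y)$. The characters diagonalize $A_\lambda$, so its norm on functions of mean zero is at most $q^{-3}$. Two distinct queries from the first group have covariance $\langle\bar\xi,A_{\lambda'-\lambda}\bar\xi\rangle$, and likewise for the second group. Queries from different groups have covariance $\mathbb E[(A_\lambda\bar\xi)(a)\,(A_{\lambda'}\bar\xi)(a')]$. By Cauchy–Schwarz, all these covariances are at most $q^{-3}$ in absolute value. Hence, for every $\xi$,

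$$\big|\mathbb EZ^2-P(\operatorname{dens}\xi)\big|\le k^2q^{-3}\le4/q.\tag{8}$$

*The parity term.* Let $p_a$ be the probability over $y\in Y$ that $\sum_{\lambda\ne0}\xi_{a+\lambda y}$ is odd. For a real pair, $Z$ is odd with probability $p_a(1-p_{a'})+p_{a'}(1-p_a)$. This is the probability that the edge is cut when each vertex $a$ independently chooses side one with probability $p_a$. The expected parity indicator is therefore at most $c^*$.

This bound is attained. Extend the indicator of a maximum cut to a polynomial $f$ over $\mathbb F_q$ of total degree at most $t(h-1)\le q-2$. Let $\pi:\mathbb F_q\to\mathbb F_2$ be $\mathbb F_2$-linear with $\pi(1)=1$, and set $\xi_a=\pi(f(a))$. Since $\sum_{\lambda\in\mathbb F_q}\lambda^i=0$ for $0\le i\le q-2$, we have $\sum_{\lambda\in\mathbb F_q}f(a+\lambda y)=0$ for all $a,y$. Thus $p_a=\xi_a$, and the expected indicator equals $c^*$.

Together with (8), this proves (7) with the total cost of the tests in place of $E$.

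*Representation by a cut.* The second differences of $\psi$ lie in $\{0,-2,-4\}$, and $\psi(0)=0$. Therefore

$$\psi(Z)=\big(\psi(k)-\psi(k-1)\big)Z+\sum_{j=1}^{k-1}2n_j\min\{Z,j\},\qquad n_j\in\{0,1,2\}.$$

If $\xi_1,\dots,\xi_k$ are the answers to the queries, then

$$2\min\{Z,j\}=\min_{\zeta\in\{0,1\}}\Big\{\sum_{i=1}^k|\xi_i-\zeta|+Z+(2j-k)\zeta\Big\}.$$

For each test and each $j$, add an auxiliary vertex and join it by $n_j$ edges to each query. Collect the linear terms in the weights $c_u$. Minimizing $E$ over the auxiliary vertices then gives the total cost of the tests. Each point of $\Omega$ is queried $kD_0|Y|^2$ times, so the size bounds follow. ∎

### 4.2 Embedding in the Grid

The next construction has a free magnification factor $b$, which lets us reach every pair $(\beta,\gamma)$ in Theorem 1.

**Proposition 10.** *Let $d\ge3$. One can compute an integer $N_0$ with $\nu^{1/d}\le N_0\le\nu^{1/(d-1)}q^{O(1)}$ for which the following holds. Given integers $b\ge1$ and $N\ge bN_0$, one can construct, in time polynomial in $N$, an image $\hat x\in[0,1]^{[N]^d}$ and budgets $\Delta_0,\dots,\Delta_{|\Omega|}$.*

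*Consider the image reconstruction problem with $Q=1$, $\alpha=1/(2d+1)$ and budget $\Delta_j$. Write its optimal value as $J(0)+\alpha b^{d-1}v_j$. Then every optimal solution has total variation at most $(2d+1)b^{d-1}N_0^d$, and*

$$\Big|\min_j\big\{v_j/T+P(j/|\Omega|)\big\}+c^*\Big|\le28/q.\tag{9}$$

*Proof.* Put $B=\sum_u|c_u|$. Choose an even integer $D\le q^{O(1)}$ with $D\ge q^3B/|\Omega|$ and $D\ge\deg(u)+|c_u|$ for all $u$.

*Step 1: a graph of bounded degree.* Replace each vertex $u$ of $\Gamma$ by a $D\times D$ square grid. For every edge of $\Gamma$, reserve one column at each endpoint and join the two column tops by a path, its *wire*. Reserve $|c_u|$ further columns of $u$ and give each of their top vertices the weight $\operatorname{sign}(c_u)$. All other vertices have weight zero. If $u\in\Omega$, extend each of its columns downward by a path, its *tail*.

*Step 2: the layout.* Put $R=D\lceil|\mathcal V(\Gamma)|^{1/(d-1)}\rceil$. Call the points of $[R]^{d-1}$ *sites*, place the site $z$ at horizontal position $2z$, and use the last coordinate as height. Give each square $D$ consecutive sites along the first axis. Draw it in the vertical plane through these sites, with its top row at height zero and its row edges subdivided.

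Place a token on each column top reserved for a wire. Choose a permutation of the sites that brings the two tokens of each wire to neighboring sites. By [23], every permutation of $[R]^{d-1}$ is a product of $O(R)$ rounds of disjoint swaps of neighboring sites, and the rounds can be found in polynomial time. After splitting each round into $d-1$ rounds, all swaps in a round are along one axis $i$. Choose another horizontal axis $i'$, which exists because $d\ge3$.

A round uses three heights $h,h+1,h+2$. The sites $z$ and $z+e_i$ are swapped as follows.

- The first token moves at height $h$ from $2z$ through $2z+e_{i'}$ to $2z+e_{i'}+2e_i$. It rises to height $h+2$ and steps to $2z+2e_i$.
- The second token rises to height $h+1$, moves straight to $2z$, and rises again.

Idle tokens rise vertically, and all tokens rise by one before each round. These paths are vertex-disjoint. After the last round, join the two tokens of each wire. Draw the tails straight down.

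Finally, double all coordinates and insert the midpoints of the drawn edges. The result is a subdivision of the graph from Step 1, and it is an *induced* subgraph of the grid. Let $W$ be its vertex set.

Outside the tails there are $W_0=O(R^d)$ vertices. Since $R^{d-1}\le\nu q^{O(1)}$, we can give every tail the same even number $\Theta\le Rq^{O(1)}$ of vertices so that

$$W_0\le q^{-3}D|\Omega|\Theta.\tag{10}$$

The layout fits in a cube of side $N_0=O(R+\Theta)$, and $N_0^d\ge|W|\ge\nu$.

*Step 3: the image.* Replace each $v\in W$ by the cube $bv+\{0,\dots,b-1\}^d$. Let $W_b$ be the union of these cubes, translated into $[N]^d$. For $u$ in the cube of $v$, put

$$c'_u=\frac{\operatorname{weight}(v)}b-\#\{\text{grid neighbors of }u\text{ outside }W_b\}.$$

For $u\notin W_b$, put $c'_u=2d+1$. Define

$$\hat x_u=\frac{1-\alpha c'_u}2\in[0,1],\qquad\Delta_j=b^d(jD\Theta+W_0).$$

For binary $x$ we have $J(x)-J(0)=\alpha\big(c'\cdot x+\mathrm{TV}(x)\big)$.

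Optimal solutions vanish outside $W_b$, because removing a one there gains $2d+1$ and loses at most $2d$. For $x$ supported on $W_b$, the second term in $c'_u$ cancels the cut edges that leave $W_b$. Thus

$$\Psi(x):=\frac{J(x)-J(0)}{\alpha b^{d-1}}=b^{-d}\sum_{v\in W}\operatorname{weight}(v)\sum_{u\in\text{cube of }v}x_u+b^{1-d}\,\mathrm{TV}(x;W_b).$$

The first term is at least $-B$, and an optimal $x$ has $\Psi(x)\le\Psi(0)=0$. Therefore

$$\mathrm{TV}(x;W_b)\le Bb^{d-1}.\tag{11}$$

At most $2db^{d-1}|W|$ edges leave $W_b$, and $B\le|W|\le N_0^d$. This proves the bound on $\mathrm{TV}(x)$.

*Step 4: the upper estimate in (9).* Let $\xi$ have $j$ ones on $\Omega$. Give each square and its tails the value $\xi_u$, and give the interior of each wire the value of one of its ends. The magnified point uses budget at most $\Delta_j$ and has $\Psi=E(\xi)$. By (7), the minimum in (9) is at most $-c^*+4/q$.

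*Step 5: decoding.* Let $x$ be optimal for $\Delta_j$. Choose $o\in\{0,\dots,b-1\}^d$ uniformly, and put $x^o_v=x_{bv+o}$ for $v\in W$. Each edge inside $W_b$ lies on a segment between adjacent sampled points with probability at most $b^{1-d}$. Hence $\mathbb E\,\mathrm{TV}(x^o;W)\le b^{1-d}\,\mathrm{TV}(x;W_b)$, and

$$\mathbb E\Big[\sum_{v\in W}\operatorname{weight}(v)\,x^o_v+\mathrm{TV}(x^o;W)\Big]\le v_j.\tag{12}$$

If $x^o$ is constant on some row of the square of $u$, let $\xi_u$ be the value on one such row. Otherwise let $\xi_u=0$. Call a column *faulty* if $x^o$ is not identically $\xi_u$ on the column and its tail.

If there is a constant row, every faulty column or its tail contains a cut edge. If there is none, each of the $D$ rows contains a cut edge. In both cases, the number of faulty columns is at most the number of cut edges in the square and its tails.

Every edge of $\Gamma$ cut by $\xi$ has a cut wire or a faulty column. The contribution of a weighted column differs from $\operatorname{sign}(c_u)\xi_u$ only if the column is faulty, and then by at most one. Distinct edges and weights use distinct columns. So $E(\xi)$ is at most the bracket in (12), and

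$$\mathbb E\,E(\xi)\le v_j.\tag{13}$$

*Step 6: the density of the decoded point.* Consider a tail $A$ of $a\in\Omega$. Its magnification $A_b$ is a box with $b^d\Theta$ vertices and longest side $b\Theta$. Let $f_A$ be the mean of $x$ on $A_b$. Then

$$\xi_a\le f_A+\mathbf 1[\text{the column of }A\text{ is faulty}]+\frac1\Theta\sum_{v\in A}|x^o_v-f_A|.$$

By (2), the last term has expectation at most $b^{1-d}\,\mathrm{TV}(x;A_b)$.

Sum this inequality over all $D|\Omega|$ tails. The left sides add up to $D|\Omega|\operatorname{dens}\xi$. The budget gives $\sum_Af_A\le jD+W_0/\Theta$. The other terms are nonnegative, and by (11) their total expectation is at most $2B$. Using (10) and the choice of $D$, we obtain

$$\mathbb E\max\{0,\ \operatorname{dens}\xi-j/|\Omega|\}\le3q^{-3}.$$

On $[0,1]$ the function $P$ is increasing with slope at most $2k^2\le8q^2$. Thus $\mathbb EP(\operatorname{dens}\xi)\le P(j/|\Omega|)+24/q$. Combining this with (13) and (7) gives

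$$v_j/T+P(j/|\Omega|)\ \ge\ \mathbb E\big[E(\xi)/T+P(\operatorname{dens}\xi)\big]-24/q\ \ge\ -c^*-28/q .$$

This is the lower estimate in (9). ∎

### 4.3 Matching the Upper Bounds

Recall that $T\ge\nu$, $|\Omega|=O(\nu)$ and $q\to\infty$. Proposition 10 therefore has the following consequence.

> **(∗∗)** Solving its $|\Omega|+1$ instances with additive error $o(b^{d-1}\nu)$ determines $\operatorname{mc}(\Gamma_0)$ within $o(\nu)$.

*Proof of Theorem 1.* For statement 1, use Corollary 4 if $\gamma\ge d-1$, and Theorem 5(a) with $s=2$ if $\gamma\ge\beta$. Otherwise use Theorem 5(a) with

$$s=\max\big\{2,\ \lceil N^{\min\{\beta-\gamma,\,\beta/d\}}\rceil\big\}.$$

Then either $\mathrm{TV}(y)/s\le N^\gamma$ or $\mathrm{TV}(y)\le s^d$. The running time is as claimed.

For statement 2, choose a rational $\omega$ with
$$\theta'/(d-1)<\omega<\min\{\beta-\gamma,\ \beta/d\}.$$
Let $\varphi$ be a rational number slightly larger than $\max\{\omega,\gamma/(d-1)\}$. Since $\beta\le d$ and $\gamma<d-1$, we can arrange that

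$$\omega<\varphi<1,\qquad(d-1)\varphi>\gamma,\qquad(d-1)\varphi+\omega<\beta .$$

Apply Proposition 10 with $N=\lceil\nu^{1/((d-1)\omega)}\rceil$ and $b=\lceil N^{\varphi-\omega}\rceil$. We have $N_0\le N^{\omega+O(1/t)}$, where the constant in the exponent does not depend on $t$. For a sufficiently large fixed $t$ and all large $\nu$, it follows that $bN_0\le N$ and

$$(2d+1)b^{d-1}N_0^d\le N^{(d-1)\varphi+\omega+O(1/t)}\le N^\beta .$$

So the instances meet the assumption of the theorem. They have $\Lambda=\alpha$, and $b^{d-1}\nu=\Omega(N^{(d-1)\varphi})$. An error $O(\Lambda N^\gamma)$ is therefore $o(b^{d-1}\nu)$.

By (∗∗), the supposed algorithm estimates $\operatorname{mc}(\Gamma_0)$ within $o(\nu)$ in time $2^{O(\nu^{\theta'/((d-1)\omega)})}\nu^{O(1)}$. The exponent $\theta'/((d-1)\omega)$ is less than one, so Theorem 8 contradicts SH. ∎

The same construction shows that the exponent in Corollary 6 cannot be lowered.

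**Theorem 11.** *Let $d\ge3$ and $0<\delta<d-1$. If SH holds, no algorithm finds a feasible $(1+\varepsilon)$-approximation for the image reconstruction problem with $Q=1$ in time $2^{O((1/\varepsilon)^{d-1-\delta})}$ times a polynomial.*

*Proof.* Apply Proposition 10 with $b=1$ and $N=N_0$. Each optimal value is at most $J(0)\le N^d$. For $\varepsilon=\nu/(qN^d)$, the additive error is thus at most $\nu/q=o(\nu)$. Moreover,
$$1/\varepsilon\le\nu^{1/(d-1)}q^{O(1)}=\nu^{1/(d-1)+O(1/t)}.$$
For a sufficiently large fixed $t$, the quantity $(1/\varepsilon)^{d-1-\delta}$ is at most $\nu^{1-\delta'}$ for some $\delta'>0$. Now (∗∗) and Theorem 8 contradict SH. ∎

The reductions themselves are unconditional and take polynomial time. For $d\ge3$, every task with $\theta>0$ in Theorem 1 is therefore NP-hard under Turing reductions. A randomized algorithm with either forbidden running time would give a randomized $2^{O(m^{1-\delta})}$ algorithm for 3-SAT, for some $\delta>0$.

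## 5 Conclusion

For unit-step budgets on grids of dimension at least three, Theorem 1 determines under SH the exponent of the time needed for each additive accuracy. In the worst case, splitting a single Graver move is already as accurate as any polynomial-time method, up to a factor $N^\delta$ for every $\delta>0$. Much better accuracy is affordable when the optimum has small total variation, and Algorithm 1 attains it with the best possible exponent.

The upper bounds also hold in two dimensions. The lower bounds are not proved there, since the wires need a third dimension to cross. We have not analyzed the pivot count of the heuristic in [1], and the constants in Algorithm 1 are too large for direct use. It would be interesting to know whether a small sample of portal assignments retains some of its accuracy in practice.
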